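# FISHER INFORMATION AND THE HELLINGER RISK OF PENALIZED LIKELIHOOD IN SMOOTH NONLINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Penalized likelihood estimation from a random sample, with a Hilbert norm penalty, is studied without convexity, identifiability or any comparison between the information operators at different parameters. The root density is assumed to have $k\ge2$ derivatives, with a square integrable envelope, in a Banach space that carries the Gaussian measure of the penalty. For regularization parameters $\lambda$ down to $n^{-k/(k+1)}$, up to logarithms, the squared Hellinger risk of the global minimizer is bounded by a multiple of the sum of the approximation error, $\lambda$, and $n^{-1}$ times a local average of the log determinant of the regularized Fisher information. Suppose the eigenvalues of the information are $O(\nu^{-r})$ uniformly near the parameter set and have this exact order at one interior point. If $k>r>1$, the minimax risk on a ball about that point has exact order $n^{-r/(r+1)}$, and penalized likelihood attains it. If $k<r$, the upper eigenvalue bound does not guarantee this rate for any estimator.

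*Key words and phrases.* Linearization, effective dimension, nonlinear inverse problems, minimax rates, plurisubharmonic functions.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $p_0$, and let $\{p_\theta\}$ be a model indexed by a subset $K$ of a Hilbert space $\Theta$. The penalized likelihood estimator $\hat\theta$ minimizes

$$l_{n\lambda}(\theta)=-\frac1n\sum_{i=1}^n\log p_\theta(X_i)+\lambda J(\theta),\qquad J(\theta)=\tfrac12\|\theta\|^2,\tag{1.1}$$

over $K$. We allow any measurable $\hat\theta$ that comes within $1/n$ of the infimum. The loss is the squared Hellinger distance $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

Cox and O'Sullivan (1990) proposed that the rate of convergence of such estimators be read from the spectrum of a linearized problem, and named nonlinear inverse problems among the intended applications. Their justification needs the Hessians at all nearby parameters to be equivalent quadratic forms. It also needs the nonlinear terms to remain small after the regularized Hessian is inverted. Both requirements are restrictive in an ill-posed problem, where the poorly determined directions may turn as the parameter moves.

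Later work retains structure of a similar kind. Shang and Cheng (2013), Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) and Spokoiny (2024) use convexity together with control of higher derivatives. O'Sullivan (1990) carried linearization over to operator equations. There Rastogi, Blanchard and Mathé (2020) obtain optimal rates under source and smallness conditions, for operators with values in a fixed reproducing kernel space. Entropy methods [Wong and Shen (1995)] avoid convexity but require the entropy of the nonlinear model. Nickl, van de Geer and Wang (2020) derive it from a Lipschitz estimate in a fixed negative Sobolev norm. Yomdin (1983) bounds entropy by the singular values of a derivative alone, but the known constants grow exponentially with the dimension of the parameter; see Lerario, Rizzi and Tiberio (2024).

We show that in a sufficiently smooth model the eigenvalues suffice. Let $U(\theta)$ be the Fisher information operator on $\Theta$, with eigenvalues $u_1(\theta)\ge u_2(\theta)\ge\cdots$. Suppose $\sqrt{p_\theta}$ has $k$ derivatives in the sense of Assumptions A.1 and A.2 below, $\lambda\le1$, and $n\lambda^{1+1/k}\ge C_0\log^4n$. Theorem 3.2 states that, for every $p_0$,

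$$E\,h^2(p_{\hat\theta},p_0)\le2\inf_{\theta\in K}\{\mathrm{KL}(p_0,p_\theta)+\lambda J(\theta)\}+\frac4nE\,\Gamma_{n\lambda}(\hat\theta)+5\lambda .\tag{1.2}$$

Here $\Gamma_{n\lambda}(\theta)$ is the largest average of $\log\det(I+64U/\lambda)$ over a family of small Gaussian perturbations of $\theta$. Determinants of this type are familiar from Laplace approximations in fixed dimension [MacKay (1992), Rissanen (1996)]. Inequality (1.2) holds in finite samples and in infinite dimensions.

When $u_\nu$ has order $\nu^{-r}$ and $k>r$, Theorem 3.3 identifies the minimax rate, with no logarithmic loss. Theorem 3.4 shows that the threshold $k=r$ cannot be lowered. The results concern the fitted density and the global minimizer. They do not assert asymptotic linearity of $\hat\theta$, and recovery of $\theta$ itself needs a separate stability estimate.

### 1.1. Examples

In both examples $\Theta=W_2^m([0,1]^d)$ with an integer $m>d/2$, and $K=\{\theta\in\Theta:\|\theta\|_\infty\le B\}$.

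**EXAMPLE 1. Incomplete data.** The complete observation follows one of the three models of Cox and O'Sullivan. Relative to the law at $\theta=0$, its log density is

$$\begin{cases}\theta(t)-\log\int e^\theta&\text{log-density estimation,}\\ \delta\theta(t)-\int_0^t(e^\theta-1)&\text{log-hazard estimation with censoring }(d=1),\\ y\theta(t)-\log\{(1+e^{\theta(t)})/2\}&\text{logistic regression.}\end{cases}\tag{1.3}$$

We see only its image $X$ under an arbitrary known Markov kernel. Interval censoring, measurement error and misclassification are special cases. The negative log-likelihood is in general not convex.

**EXAMPLE 2. A diffusion coefficient on an arbitrary domain.** Let $\mathcal O\subset[0,1]^d$ be open and let $F\in H^{-1}(\mathcal O)$. Let $y_\theta\in H_0^1(\mathcal O)$ solve $-\operatorname{div}(e^\theta\nabla y_\theta)=F$. We observe $X=(\ell,\ell(y_\theta)+\varepsilon)$, where $\ell$ is a random element of the unit ball of $H^{-1}(\mathcal O)$ and $\varepsilon$ is an independent standard normal variable. Suppose the eigenvalues of $E(\ell\otimes\ell)$ are $O(\nu^{-s})$, $s\ge1$. No regularity of the boundary or of $F$ is required.

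**THEOREM 1.1.** *In Example 1 or 2, suppose $r>1$ and $u_\nu(\theta)\le C\nu^{-r}$ for all $\nu$ and all continuous $\theta$ with $\|\theta\|_\infty\le B+1$. With $\lambda=n^{-r/(r+1)}$,*

$$E_{\theta_0}h^2(p_{\hat\theta},p_{\theta_0})=O(n^{-r/(r+1)}),$$

*uniformly for $\theta_0$ in $\Theta$-bounded subsets of $K$. If also $u_\nu(\theta_*)\ge c\nu^{-r}$ for all $\nu$, with $c>0$, at one $\theta_*\in\Theta$ with $\|\theta_*\|_\infty<B$, this rate is minimax on every ball about $\theta_*$ contained in $K$. In Example 2 the upper eigenvalue bound always holds with $r=2m/d+s$.*

We prove this in Section 4.

### 1.2. Informal description of the analysis

We compare the likelihood at $\theta$ with an average of likelihoods at randomly perturbed parameters. In a linear model the right perturbation is Gaussian with covariance proportional to $(U+\lambda I)^{-1}$, and the comparison costs a log determinant. In a curved model such a perturbation also moves the density at second order, by an amount that $U$ does not control.

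We therefore perturb in the complexification of $\Theta$, using a diffusion whose covariance follows the information at its current position. A holomorphic function of this diffusion has no second order term in Itô's formula, so curvature contributes nothing. The diffusion is Brownian motion on the complex graph of a Taylor polynomial of the model, and a heat kernel bound gives its density in terms of one determinant. Subharmonicity then returns that determinant to real parameters. Finally, chaining controls the dependence of the Taylor polynomial on its base point.

## 2. Theoretical framework

This section states the two assumptions and proves three lemmas. In Sections 2 and 3.1, $C,C_1,C_2,C_3$ are numerical constants.

### 2.1. Parameter space and penalty functional

**ASSUMPTION A.1.** $\Theta$ is a real separable Hilbert space, continuously embedded in a separable Banach space $(\mathbb B,|\cdot|)$. For an orthonormal basis $(e_j)$ of $\Theta$ and independent standard normal $g_j$, the series $g=\sum g_je_j$ converges almost surely in $\mathbb B$.

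We use standard facts about Gaussian series from Ledoux and Talagrand (1991), Chapters 2 and 3. The series converges in mean square for every basis, and its law does not depend on the basis. Put $\kappa^2=E|g|^2$. If $g_V$ is a standard Gaussian vector in a finite-dimensional subspace $V\subset\Theta$, then $E|g_V|^2\le\kappa^2$. Hence $|v|\le\kappa\|v\|$, and for a linear map $R$ from $V$ or $\Theta$ into a Hilbert space,

$$\|Rv\|\le c|v|\ \text{ for all }v\quad\Longrightarrow\quad\operatorname{tr}R^*R\le c^2\kappa^2 .\tag{2.1}$$

The dual Sudakov inequality states that a $\|\cdot\|$-ball of radius $R$ in $V$ is covered by at most $\exp(C\kappa^2R^2/s^2)$ balls of $|\cdot|$-radius $s$.

### 2.2. Derivatives and spectral quantities

Let $K$ be any nonempty subset of $\Theta$, and let $N$ be the set of points of $\mathbb B$ at $|\cdot|$-distance less than 1 from $K$. For $\theta\in N$, let $p_\theta$ be a probability density with respect to a $\sigma$-finite measure $\mu$, and put $\psi_\theta=\sqrt{p_\theta}$. The norm of $L_2(\mu)$ is $\|\cdot\|_2$.

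**ASSUMPTION A.2.** For some $k\in\{2,3,\dots,\infty\}$ and every $x$, the map $\theta\mapsto\psi_\theta(x)$ is $k$ times continuously Fréchet differentiable on $N$. There is a function $M>0$ with $\|M\|_2\le L<\infty$ such that, for all $\theta\in N$ and all integers $0\le j\le k$,

$$|D^j\psi_\theta(x)v_1\cdots v_j|\le j!\,M(x)|v_1|\cdots|v_j| .\tag{2.2}$$

Necessarily $L\ge1$. The case $k=\infty$ is that of analytic models, and then $1/k=0$. The radius of $N$ can be changed by rescaling $|\cdot|$.

The Fisher information is defined on $\Theta$ by $\langle v,U(\theta)v\rangle=4\|D\psi_\theta v\|_2^2$. It is of trace class by (2.1). Put $\gamma(\theta)=\log\det(I+64U(\theta)/\lambda)$ and

$$\Gamma_{n\lambda}(\theta)=\sup\Big\{E\big[\gamma(\theta+tg);\ t|g|\le\tfrac12\big]:\ 0\le t\le\frac{8\log n}{\sqrt{n\lambda}}\Big\},\qquad\theta\in K.\tag{2.3}$$

In particular, $\Gamma_{n\lambda}\le\sup_N\gamma$.

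By (2.1) and (2.2), $U$ is bounded and Lipschitz in trace norm on each open unit ball of $\mathbb B$ centered in $K$, with constants independent of the ball. So $\gamma$ is bounded and Lipschitz on these balls, and $\Gamma_{n\lambda}$ is continuous on $K$.

### 2.3. Complex perturbations

Polynomials on $\mathbb C^\nu$ are polynomials in $z$, not in $\bar z$. A function is plurisubharmonic if it is subharmonic on every complex line. Convex functions have this property, and so does $\log\|P\|$ for a polynomial $P$ with values in a Hilbert space. Let $G$ have density $\pi^{-\nu}e^{-\|z\|^2}$ on $\mathbb C^\nu$.

The construction below is related to that of Klartag (2018), who decomposes Gaussian measure using a complex martingale confined to an analytic set. Part (iii) is a case of the heat kernel comparison of Cheng, Li and Yau (1984) for minimal submanifolds. We include its short proof.

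**LEMMA 2.1.** *Let $f$ be a polynomial map from $\mathbb C^\nu$ into a complex Hilbert space, with $f(0)=0$. There is a random vector $Z$ in $\mathbb C^\nu$, with all moments finite, such that:*

(i) *$EP(Z)=P(0)$ and $E\log|P(Z)|\ge\log|P(0)|$ for every scalar polynomial $P$;*

(ii) *$Eu(Z)\le Eu(G)$ for every continuous nonnegative plurisubharmonic $u$;*

(iii) *$Z$ has a density bounded by*

$$\pi^{-\nu}\det\{I+Df(z)^*Df(z)\}\exp\{-\|z\|^2-\|f(z)\|^2\}.$$

**PROOF.** Put $\Lambda=I+Df^*Df$. Let $B_t$ be complex Brownian motion with $B_1$ distributed as $G$, and solve

$$dZ_t=\Lambda(Z_t)^{-1/2}dB_t,\qquad Z_0=0.$$

The coefficient is smooth and bounded, so there is a strong solution and $\sup_{t\le1}\|Z_t\|$ has all moments. Set $Z=Z_1$. The generator is $\mathcal L=\sum_{j,l}(\Lambda^{-1})_{jl}\partial_j\bar\partial_l$.

We have $\mathcal LP=0$ and $\mathcal L\log(|P|^2+\epsilon)\ge0$. Itô's formula, followed by $\epsilon\downarrow0$, gives (i).

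For (ii), take an independent copy $B'$ of $B$ and put $Z'=\int_0^1\{I-\Lambda(Z_t)^{-1}\}^{1/2}dB_t'$. By Lévy's characterization, $Z+Z'$ is distributed as $G$. Given $B$, the law of $Z'$ is invariant under multiplication by $e^{i\vartheta}$. The submean inequality therefore gives $u(Z)\le E[u(Z+Z')\mid B]$.

For (iii), write $\mathbf f(z)=(z,f(z))$ and $\rho=\|\mathbf f\|^2$. Then $\Lambda=D\mathbf f^*D\mathbf f$ and $\Lambda_{lj}=\partial_j\bar\partial_l\rho$. Consequently $\mathcal L\rho=\nu$, and

$$\sum_{j,l}(\Lambda^{-1})_{jl}\,\partial_j\rho\,\bar\partial_l\rho=\langle D\mathbf f\,\Lambda^{-1}D\mathbf f^*\mathbf f,\mathbf f\rangle\le\rho,$$

because $D\mathbf f\,\Lambda^{-1}D\mathbf f^*$ is an orthogonal projection. Thus $w_t=(\pi t)^{-\nu}e^{-\rho/t}$ satisfies

$$\mathcal Lw_t\le(-\nu/t+\rho/t^2)w_t=\partial_tw_t .$$

The graph of $f$ is a Kähler manifold. Its Laplace–Beltrami operator is $4\mathcal L$ and its volume element is $dv=\det\Lambda\,dz$. Let $\Omega$ be a Euclidean ball about 0, and let $\chi\ge0$ be smooth with compact support in $\Omega$. Let $u_t\ge0$ solve $\partial_tu=\mathcal Lu$ in $\Omega$, with $u_0=\chi$ and zero boundary values. By Green's formula,

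$$\frac d{dt}\int_\Omega u_{1-t}w_t\,dv\ \ge\int_\Omega(u_{1-t}\mathcal Lw_t-w_t\mathcal Lu_{1-t})\,dv\ \ge0,$$

since the outward normal derivative of $u_{1-t}$ is nonpositive.

We have $\rho(z)\ge\|z\|^2$ and $\rho(z)=z^*\Lambda(0)z+O(\|z\|^3)$. So $w_t\,dv$ tends to the unit mass at 0 as $t\downarrow0$, and

$$E[\chi(Z_1);\ Z_t\in\Omega\text{ for all }t\le1]=u_1(0)\le\int\chi w_1\,dv .$$

Letting $\Omega$ increase to $\mathbb C^\nu$ proves (iii). □

The next lemma replaces complex arguments by real ones.

**LEMMA 2.2.** *Let $P$ be a polynomial of degree at most $q\ge1$ on $\mathbb C^\nu$, whose values are linear maps from $\mathbb C^\nu$ into a Hilbert space. Put $A=P^*P$. Then $\log\det(I+A)$ is plurisubharmonic. If $\xi$ is standard normal in $\mathbb R^\nu$, then*

$$E\log\det\{I+A(G)\}\le\sup_{0\le t\le q}E\log\det\{I+8A(t\xi)\}.$$

**PROOF.** By the Cauchy–Binet formula, $\det(I+A)$ is a sum of squared moduli of polynomials. This gives the first claim.

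Fix $a,b\in\mathbb R^\nu$. The function

$$R(w)=w^qP\big(a+\tfrac q2(w+w^{-1})b\big)$$

is a polynomial in $w\in\mathbb C$, so $\log\det(I+R^*R)$ is subharmonic. At $w_0=-i\exp\{-\operatorname{arsinh}(1/q)\}$ the argument of $P$ is $a+ib$, and $|w_0|^{2q}\ge e^{-2}>1/8$. Let $\omega$ be the harmonic measure of the unit circle at $w_0$. Applying subharmonicity to $\sqrt8R$ gives

$$\log\det\{I+A(a+ib)\}\le\int\log\det\{I+8A(a+qb\cos\vartheta)\}\,d\omega(\vartheta).$$

The measure $\omega$ does not depend on $a$ or $b$. When $a+ib=G$, the vector $a+qb\cos\vartheta$ is distributed as $t\xi$, with $t^2=(1+q^2\cos^2\vartheta)/2\le q^2$. Take expectations. □

### 2.4. Taylor expansions with bounds on remainders

Let $\phi_\theta$ be any real family satisfying the smoothness conditions of A.2. Fix an integer $2\le q\le k$ and a finite-dimensional $V\subset\Theta$. On $V_{\mathbb C}=V+iV$ put $|a+ib|=|a|+|b|$. For $\theta\in K\cap V$ define

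$$T_\theta(z)=\sum_{j<q}\frac1{j!}D^j\phi_\theta\,(z-\theta)^j,\qquad z\in V_{\mathbb C}.$$

The following bounds hold pointwise in $x$. By (2.2),

$$|T_\theta(z)|\le Me^{q|z-\theta|},\qquad|T_\theta(z)-\phi_\theta|\le Me^{q|z-\theta|},\qquad|DT_\theta(z)v|\le qM|v|e^{q|z-\theta|}.\tag{2.4}$$

Let $\eta\le1/4$ and put $\epsilon=2q\eta^q$. For real $a$ with $|a-\theta|\le\eta$, Taylor's theorem gives

$$|\{DT_\theta(a)-D\phi_a\}v|\le\epsilon M|v|/(2\eta).\tag{2.5}$$

The derivative of $T_\theta(z)$ with respect to $\theta$, in the direction $v$, telescopes to $D^q\phi_\theta\,v(z-\theta)^{q-1}/(q-1)!$. So if $|z-\theta|\le\eta$ and $|z-\theta'|\le\eta$, then

$$|T_\theta(z)-T_{\theta'}(z)|\le\epsilon M|\theta-\theta'|/(2\eta).\tag{2.6}$$

The last lemma bounds the effect of (2.6) on a maximized likelihood. It is important that the cost is of order $n\epsilon^2$ rather than $n\epsilon$. Chaining was applied to integrals of this kind by Cesa-Bianchi and Lugosi (2001).

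**LEMMA 2.3.** *Let $S$ be a finite subset of $\{\theta\in\Theta:\|\theta\|\le R\}$ with $|\cdot|$-diameter at most $2\eta$. Let $f_\theta\in L_2(\mu)$, $\theta\in S$, be complex functions with $\|f_\theta\|_2\ge\frac12$ and $|f_\theta-f_{\theta'}|\le\epsilon M|\theta-\theta'|/(2\eta)$. There is a numerical $C_1\ge1$ such that, for $n\ge3$,*

$$\int\max_{\theta\in S}\Big\{e^{n(1-\|f_\theta\|_2^2)}\prod_{i=1}^n|f_\theta(x_i)|^2\Big\}d\mu^n\le\exp\Big\{C_1\Big(1+nL^2\epsilon^2+\frac{\kappa^2R^2\log^2n}{\eta^2}\Big)\Big\}.$$

**PROOF.** Put $\bar f_\theta=(|f_\theta|^2+\epsilon^2M^2)^{1/2}$ and $\bar p_\theta=\bar f_\theta^2/\|\bar f_\theta\|_2^2$. Since $y\le e^{y-1}$, the integrand is at most $e^{nL^2\epsilon^2}\max_\theta\prod_i\bar p_\theta(x_i)$.

Fix $\theta_*\in S$ and let $Q$ have density $\bar p_{\theta_*}$. Put

$$W=\epsilon M/\bar f_{\theta_*},\qquad v_\theta=2\log(\bar f_\theta/\bar f_{\theta_*}).$$

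Then $W\le1$ and $E_QW^2\le4L^2\epsilon^2$. Also $\bar f_{\theta_*}\le\bar f_\theta+\epsilon M\le2\bar f_\theta$, which gives

$$|v_\theta-v_{\theta'}|\le2W|\theta-\theta'|/\eta,\qquad|v_\theta|\le4W.$$

By Jensen's inequality, $\log(\bar p_\theta/\bar p_{\theta_*})=v_\theta-\log E_Qe^{v_\theta}\le v_\theta-E_Qv_\theta$. Symmetrization then yields

$$\int\max_\theta\prod_i\bar p_\theta(x_i)\,d\mu^n\le Ee^Y,\qquad Y=2\max_\theta\sum_i\sigma_iv_\theta(X_i),$$

where the $X_i$ are independent with law $Q$ and the $\sigma_i$ are independent random signs.

Condition on the $X_i$ and put $w^2=\sum_iW(X_i)^2$. Parameters within $\eta/n$ of each other give values of $2\sum_i\sigma_iv_\theta(X_i)$ that differ by at most 4. Dudley's bound down to that scale, with the dual Sudakov inequality, gives

$$E_\sigma Y\le C+C\,\frac w\eta\int_{\eta/n}^{2\eta}\frac{\kappa R}s\,ds=C+C\,\frac{w\kappa R\log(2n)}\eta .$$

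Changing $\sigma_i$ changes $Y$ by at most $16W(X_i)$. The bounded differences inequality gives $E_\sigma e^Y\le\exp(E_\sigma Y+32w^2)$. With a larger $C$, therefore,

$$E_\sigma e^Y\le\exp\{C(1+w^2+\kappa^2R^2\eta^{-2}\log^2n)\}.$$

Finally, $Ee^{Cw^2}\le\exp(ne^CE_QW^2)$ because $W\le1$. □

## 3. General results

Assumptions A.1 and A.2 are made in Sections 3.1 and 3.2.

### 3.1. Likelihood inequalities and the risk bound

Call $\lambda$ *admissible* if

$$n\ge3,\qquad0<\lambda\le1,\qquad n\lambda^{1+1/k}\ge C_0\log^4n.\tag{3.1}$$

Here $C_0\ge6$ depends only on $\kappa$ and $L$, and is fixed in the next proof. For an arbitrary $\mu$-density $p_0$, write $l_n^0=-n^{-1}\sum_i\log p_0(X_i)$ and $h(\theta)=h(p_\theta,p_0)$.

**THEOREM 3.1 (Likelihood inequalities).** *If $\lambda$ is admissible, then*

$$\int\sup_{\theta\in K}\exp\{-nl_{n\lambda}(\theta)-\Gamma_{n\lambda}(\theta)\}\,d\mu^n\le e^{n\lambda}.\tag{3.2}$$

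*Moreover, for a sample from any density $p_0$,*

$$E\sup_{\theta\in K}\exp\Big\{\frac n4\big[h^2(\theta)+\lambda J(\theta)\big]-\frac n2\big[l_{n\lambda}(\theta)-l_n^0\big]-\Gamma_{n\lambda}(\theta)\Big\}\le e^{n\lambda}.\tag{3.3}$$

Without the term $\Gamma_{n\lambda}$, the integral in (3.2) is a penalized version of that of Shtarkov (1987). In an unconstrained finite-dimensional Gaussian linear model it equals $\det(I+U/\lambda)^{1/2}$. So the log determinant has the order one should expect.

**PROOF.** Let $\phi_\theta$ be either $\psi_\theta$ or $(\psi_\theta+\sqrt{p_0})/2$. In the second case replace $M$ by $(M+\sqrt{p_0})/2$. In both cases (2.2) holds with $\|M\|_2\le L$, and

$$\tfrac12\le\|\phi_\theta\|_2^2\le1,\qquad D\phi_\theta^*D\phi_\theta\le U(\theta)/4.$$

Put

$$\tau^2=\frac{16}{n\lambda},\qquad a_\theta=n(1-\|\phi_\theta\|_2^2),\qquad b_\theta=\frac{\|\theta\|^2}{\tau^2}=\frac{n\lambda J(\theta)}8.$$

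It suffices to prove

$$\int\sup_{\theta\in K}\Big\{e^{a_\theta-2b_\theta-\Gamma_{n\lambda}(\theta)}\prod_i\phi_\theta(x_i)^2\Big\}d\mu^n\le e^{n\lambda}.\tag{3.4}$$

Indeed, the first choice has $a_\theta=0$ and gives (3.2). The second has $a_\theta=nh^2(\theta)/4$ and $\phi_\theta^2\ge\psi_\theta\sqrt{p_0}$, and gives (3.3).

Set

$$q=\min\{k,\lceil\log n\rceil\},\qquad\eta=c_1\lambda^{1/(2q)}/L,\qquad\epsilon=2q\eta^q,$$

where the numerical constant $c_1\le1/10$ is chosen at the end. Then $2\le q\le2\log n$. Since $\epsilon\le(2\eta)^q$, we have $L^2\epsilon^2\le4c_1^2\lambda$. Since $1/n\le\lambda\le1$, we have $\lambda^{1/(2q)}\ge e^{-1/2}\lambda^{1/(2k)}$. So for $C_0$ large enough, (3.1) implies

$$\eta\ge10C_1\,q\tau\kappa\log(Ln).\tag{3.5}$$

Fix a finite set $S\subset K$ and a finite-dimensional subspace $V\supset S$. Identify $V_{\mathbb C}$ with $\mathbb C^\nu$ through an orthonormal basis of $V$, and let $\Pi$ be the law of $\tau G$. There are five steps.

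(a) *A majorant that does not depend on $\theta$.* For $z\in V_{\mathbb C}$ and $x=(x_1,\dots,x_n)$, let

$$H_z(x)=\max_{\theta\in S,\ |z-\theta|\le\eta}\ \exp\{n(1-\|T_\theta(z)\|_2^2)-b_\theta\}\prod_i|T_\theta(z)(x_i)|^2,$$

with an empty maximum equal to zero. For the parameters in this maximum,

$$\|T_\theta(z)\|_2\ge2^{-1/2}-L\eta/(1-\eta)\ge\tfrac12 .$$

By (2.6), Lemma 2.3 applies to those with $j-1\le b_\theta<j$, taking $R^2=j\tau^2$. By (3.5), $C_1\kappa^2R^2\eta^{-2}\log^2n\le j/2$. Hence

$$\int H_z\,d\mu^n\le e^{C_1(1+nL^2\epsilon^2)}\sum_{j\ge1}e^{1-j/2}.$$

Define $H(x)=\int H_z(x)\,d\Pi(z)+L^{-2n}\prod_iM(x_i)^2$. Then

$$\int H\,d\mu^n\le\exp\{C_2(1+nL^2\epsilon^2)\}.\tag{3.6}$$

(b) *The perturbation.* Fix $\theta\in S$. Apply Lemma 2.1 to $f(w)=\sqrt n\,\{T_\theta(\theta+\tau w)-\phi_\theta\}$ and put $\zeta=\theta+\tau Z$.

Gaussian concentration gives $Ee^{|G|/\kappa}\le e^{\sqrt2+1/2}\le e^2$ and $Ee^{|g_V|/\kappa}\le e^2$. By Lemma 2.1(ii), the same bound holds for $Z$. Let $\xi$ be either $\tau Z$ or $tg_V$ with $0\le t\le q\tau$. By (3.5), $1/(q\tau\kappa)\ge2q$, and

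$$E\big[e^{2q|\xi|};\,|\xi|>\eta\big]\le\exp\{2+2q\eta-\eta/(q\tau\kappa)\}\le(Ln)^{-6}.\tag{3.7}$$

(c) *The determinant.* Put $A(z)=DT_\theta(z)^*DT_\theta(z)$ on $V_{\mathbb C}$, and $\Delta(z)=\log\det\{I+n\tau^2A(z)\}$. Lemmas 2.1(ii) and 2.2 give

$$E\Delta(\zeta)\le\sup_{0\le t\le q\tau}E\log\det\{I+8n\tau^2A(\theta+tg_V)\}.$$

Write $\xi=tg_V$. Suppose first that $|\xi|\le\eta$, and put $R=DT_\theta(\theta+\xi)-D\phi_{\theta+\xi}$ on $V$. Then $A(\theta+\xi)\le\frac12U(\theta+\xi)+2R^*R$ as forms on $V$. By (2.1), (2.5) and (3.5),

$$16n\tau^2\operatorname{tr}R^*R\le4nL^2\epsilon^2(\tau\kappa/\eta)^2\le nL^2\epsilon^2.$$

For nonnegative operators, $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Since $4n\tau^2=64/\lambda$, the log determinant is at most $\gamma(\theta+\xi)+nL^2\epsilon^2$.

If $|\xi|>\eta$, bound it by $8n\tau^2\operatorname{tr}A(\theta+\xi)$. This is at most $nL^2e^{2q|\xi|}$, by (2.1), (2.4) and (3.5). Using (3.7) we obtain

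$$E\Delta(\zeta)\le\Gamma^V(\theta)+nL^2\epsilon^2+1,\qquad\Gamma^V(\theta)=\sup_{0\le t\le q\tau}E\big[\gamma(\theta+tg_V);\,t|g_V|\le\eta\big].\tag{3.8}$$

(d) *Comparison of likelihoods.* Put $\Phi(z)=\sum_i\log|T_\theta(z)(x_i)|^2$. We may fix $x$ with $\Phi(\theta)>-\infty$ and $H(x)<\infty$. Define

$$s_1(z)=2\tau^{-2}\operatorname{Re}\langle z-\theta,\theta\rangle,\qquad s_2(z)=2n\operatorname{Re}\int\{T_\theta(z)-\phi_\theta\}\phi_\theta\,d\mu,$$

and $Q(z)=n\|T_\theta(z)-\phi_\theta\|_2^2$. Both $s_1$ and $s_2$ are real parts of polynomials that vanish at $\theta$. So Lemma 2.1(i) gives

$$\Phi(\theta)\le E(\Phi-s_1-s_2)(\zeta).\tag{3.9}$$

By Lemma 2.1(iii), the density of $\zeta$ with respect to $\Pi$ is at most $\exp(\Delta-Q+b_\theta+s_1)$. Also $n(1-\|T_\theta(z)\|_2^2)=a_\theta-s_2(z)-Q(z)$. With $\mathcal E=\{|\zeta-\theta|\le\eta\}$, it follows that

$$E\big[e^{(\Phi-s_1-s_2-\Delta)(\zeta)};\mathcal E\big]\le e^{b_\theta}\int_{|z-\theta|\le\eta}e^{\Phi-s_2-Q}\,d\Pi\le e^{2b_\theta-a_\theta}H(x).$$

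Let $\delta=P(\mathcal E^c)$, so that $\delta\le(Ln)^{-6}$. Jensen's inequality, conditionally on $\mathcal E$, gives

$$E[(\Phi-s_1-s_2)(\zeta);\mathcal E]\le(1-\delta)\{2b_\theta-a_\theta+\log H(x)\}+e^{-1}+E\Delta(\zeta).\tag{3.10}$$

On $\mathcal E^c$ we use (2.4), which gives

$$\Phi(\zeta)\le\log H(x)+2n\log L+2nq|\zeta-\theta|,\qquad|s_2(\zeta)|\le2nLe^{q|\zeta-\theta|}.$$

Lemma 2.1(ii) gives $Es_1(\zeta)^2\le2b_\theta$. Hence $E[|s_1(\zeta)|;\mathcal E^c]\le(2\delta b_\theta)^{1/2}\le2\delta b_\theta+\frac14$. With (3.7),

$$E[(\Phi-s_1-s_2)(\zeta);\mathcal E^c]\le\delta\{2b_\theta+\log H(x)\}+\tfrac14+6(Ln)^{-5}.\tag{3.11}$$

Since $\delta a_\theta\le(Ln)^{-5}$, inequalities (3.9)–(3.11) yield

$$\Phi(\theta)+a_\theta-2b_\theta\le\log H(x)+E\Delta(\zeta)+1.\tag{3.12}$$

(e) *Passage to the limit.* By (3.6), (3.8) and (3.12),

$$\int\max_{\theta\in S}\Big\{e^{a_\theta-2b_\theta-\Gamma^V(\theta)}\prod_i\phi_\theta(x_i)^2\Big\}d\mu^n\le\exp\{C_3(1+4c_1^2n\lambda)\},$$

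where $C_3=C_2+2$ does not depend on $c_1$. Choose $c_1$ with $8c_1^2C_3\le1$, and then take $C_0\ge2C_3$. The right side is now at most $e^{n\lambda}$.

Let $V$ increase through subspaces with dense union, coupled so that $E|g-g_V|\to0$. We have $\eta\le1/4$ and $q\tau\le8\log n/\sqrt{n\lambda}$. The boundedness and Lipschitz property of $\gamma$ therefore give $\limsup\Gamma^V(\theta)\le\Gamma_{n\lambda}(\theta)$. This proves (3.4) with $S$ in place of $K$.

The expression in braces in (3.4) is continuous in $\theta$. Let $S$ increase to a countable dense subset of $K$ and apply monotone convergence. □

The consequence for estimation has the form of the resolvability bounds of Barron and Cover (1991).

**THEOREM 3.2 (Risk bounds).** *Let the sample come from any density $p_0$.*

(i) *If $\lambda$ is admissible, then*

$$E\{h^2(\hat\theta)+\lambda J(\hat\theta)\}\le2\inf_{\theta\in K}\{\mathrm{KL}(p_0,p_\theta)+\lambda J(\theta)\}+\frac4nE\,\Gamma_{n\lambda}(\hat\theta)+5\lambda .$$

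(ii) *Let $\mathcal G$ be the set of admissible $\lambda$ of the form $2^{-j}$, assumed nonempty. Let $(\tilde\theta,\tilde\lambda)$ be a measurable minimizer, to within $1/n$, of $l_{n\lambda}(\theta)+2\Gamma_{n\lambda}(\theta)/n+2\lambda$ over $K\times\mathcal G$. Then*

$$E\,h^2(\tilde\theta)\le\inf_{\theta\in K,\ \lambda\in\mathcal G}\Big\{2\,\mathrm{KL}(p_0,p_\theta)+2\lambda J(\theta)+\frac4n\Gamma_{n\lambda}(\theta)+5\lambda\Big\}.$$

**PROOF.** Let $\mathcal S_\lambda$ be the supremum in (3.3). For each fixed $\theta\in K$,

$$\frac n4\{h^2(\hat\theta)+\lambda J(\hat\theta)\}\le\log\mathcal S_\lambda+\Gamma_{n\lambda}(\hat\theta)+\frac n2\{l_{n\lambda}(\theta)-l_n^0\}+\frac12 .$$

Take expectations, using $E\log\mathcal S_\lambda\le n\lambda$ and $2/n\le\lambda$. This proves (i).

For (ii), argue in the same way with $\sum_{\lambda\in\mathcal G}e^{-n\lambda}\mathcal S_\lambda$, whose expectation is at most $|\mathcal G|\le n$. The resulting extra term, $(4\log n+2)/n$, is at most any admissible $\lambda$. □

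Part (ii) selects $\lambda$ from the data, and its bound involves the information only near the comparison point. Neither part requires $p_0$ to belong to the model.

### 3.2. Minimax rates

From here on, constants may depend on the model and on the radii, but not on $n$ or $\nu$.

**THEOREM 3.3 (The spectrum determines the rate).** *Suppose $k>r>1$ and $u_\nu(\theta)\le C\nu^{-r}$ for all $\nu\ge1$ and $\theta\in N$. Put $\lambda_n=n^{-r/(r+1)}$.*

(i) *For each $R<\infty$, the estimator with $\lambda=\lambda_n$ satisfies*

$$\sup_{\theta_0\in K,\ \|\theta_0\|\le R}E_{\theta_0}\{h^2(p_{\hat\theta},p_{\theta_0})+\lambda_nJ(\hat\theta)\}=O(\lambda_n).$$

(ii) *Suppose also that $K$ contains a ball $K_*=\{\theta:\|\theta-\theta_*\|\le R\}$, $R>0$, and that $u_\nu(\theta_*)\ge c\nu^{-r}$ for all $\nu$, with $c>0$. Then*

$$\liminf_{n\to\infty}\ \lambda_n^{-1}\inf_{\hat p}\sup_{\theta_0\in K_*}E_{\theta_0}h^2(\hat p,p_{\theta_0})>0,$$

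*where the infimum is over all density estimators.*

**PROOF.** Since $k>r$, the quantity $n\lambda_n^{1+1/k}$ is a positive power of $n$. So $\lambda_n$ is admissible for large $n$. Moreover,

$$\sup_K\Gamma_{n\lambda_n}\le\sum_\nu\log(1+64C\nu^{-r}/\lambda_n)=O(\lambda_n^{-1/r})=O(n\lambda_n).\tag{3.13}$$

Part (i) follows from Theorem 3.2(i).

For (ii) we construct many separated densities by a volume argument. We then compare their number with (3.2), in the manner of Yang and Barron (1999).

Put $q=\lfloor r\rfloor+1\le k$. Let $V$ be spanned by the first $\nu$ eigenvectors of $U(\theta_*)$, and let

$$S=\{v\in V:\ \|v\|\le R,\ |v|\le2\kappa R/\sqrt\nu\}.$$

For $v$ uniform in the ball of radius $R$ in $V$, we have $E|v|^2\le\kappa^2R^2/\nu$. So $\operatorname{vol}S\ge\frac34\omega_\nu R^\nu$, where $\omega_\nu$ is the volume of the unit ball.

Let $T$ be the Taylor polynomial of $\psi$ at $\theta_*$ of degree $q-1$. Let $P(v)$ be the orthogonal projection of $T(\theta_*+v)$ onto $D\psi_{\theta_*}V$. The Jacobian determinant $\mathcal J$ of $P$ is a polynomial of degree at most $\nu q$, and

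$$|\mathcal J(0)|\ge(\tfrac12\sqrt c\,\nu^{-r/2})^\nu .$$

For a univariate polynomial $f$ of degree at most $j$, expansion in Legendre polynomials on $[\frac12,1]$ gives

$$|f(0)|\le2(j+1)^26^j\int_{1/2}^1|f(t)|\,dt .$$

Apply this to $t\mapsto\mathcal J(tv)$ and integrate over $S$. Since $tS\subset S$,

$$|\mathcal J(0)|\operatorname{vol}S\le(\nu q+1)^2\,6^{\nu q}\,2^\nu\int_S|\mathcal J| .$$

By Bézout's theorem, a point has at most $q^\nu$ preimages under $P$ at which $\mathcal J\ne0$. The area formula thus gives $\int_S|\mathcal J|\le q^\nu\operatorname{vol}P(S)$. Therefore

$$\operatorname{vol}P(S)\ge\omega_\nu(c_2\nu^{-r/2})^\nu$$

for some $c_2>0$. Put $\epsilon=c_2\nu^{-r/2}/e$. A maximal $\epsilon$-separated subset of $P(S)$ has at least $e^\nu$ points.

For $v\in S$, the Taylor remainder has $L_2$ norm at most $L(2\kappa R/\sqrt\nu)^q$. Because $q>r$, this is at most $\epsilon/4$ for large $\nu$. We obtain at least $e^\nu$ parameters $\theta_j\in K_*$ whose densities are at mutual Hellinger distance at least $\epsilon/2$.

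For any estimator, the events $\mathcal E_j=\{h(\hat p,p_{\theta_j})<\epsilon/4\}$ are disjoint. By (3.2) and (3.13),

$$\sum_jP_{\theta_j}(\mathcal E_j)\le\int\max_j\prod_ip_{\theta_j}(x_i)\,d\mu^n\le e^{C'n\lambda_n}.$$

Take $\nu=\lceil C'n\lambda_n\rceil+1$. Then $P_{\theta_j}(\mathcal E_j)\le1/e$ for some $j$. The risk at that $\theta_j$ is at least $\epsilon^2/32$, which has order $(n\lambda_n)^{-r}=\lambda_n$. □

When $k=r$, Theorem 3.2 gives the upper bound within a logarithmic factor. We do not know whether that factor is needed.

### 3.3. Necessity of the smoothness condition

Kaufman (1979) showed that a continuously differentiable map of rank at most one can have a large image. A simple construction with the same effect shows that the condition on $k$ cannot be lowered.

**THEOREM 3.4.** *For each integer $k\ge2$ and each real $s>k$, there is a model satisfying A.1 and A.2, with $K$ the unit ball of $\Theta$, such that $U(\theta)$ has rank at most one for every $\theta\in\mathbb B$ and*

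$$\inf_{\hat p}\sup_{\theta_0\in K}E_{\theta_0}h^2(\hat p,p_{\theta_0})\ge n^{-s/(s+1)}$$

*for all large $n$.*

This model has $u_\nu(\theta)\le C\nu^{-r}$ for every $r$. Taking $k<s<r$ shows that, when $k<r$, the rate in Theorem 3.3(i) can be out of reach for every estimator. It also shows that the exponent $1+1/k$ in (3.1) cannot be reduced.

**PROOF.** Choose $\beta>1/2$ with $2k\beta<s$. Let $\Theta=\ell_2$, and let $\mathbb B$ be its completion in the norm $|v|^2=\sum_jj^{-2\beta}v_j^2$. Then A.1 holds.

For $\nu=2^5,2^6,\dots$, the Varshamov–Gilbert bound provides a set $\mathcal W_\nu\subset\{-1,1\}^\nu$ of at least $e^{\nu/8}$ vectors at mutual Hamming distance at least $\nu/4$. For $w\in\mathcal W_\nu$, let $\theta_w$ have entries $w_j/\sqrt\nu$ in positions $\nu+1,\dots,2\nu$ and zeros elsewhere. Then $\|\theta_w\|=1$. The closed $|\cdot|$-balls of radius $\eta_\nu=(2\nu)^{-\beta}/3$ about these points are disjoint over all $\nu$ and $w$.

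Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $\epsilon_\nu=\eta_\nu^k/\log\nu$. With respect to the uniform distribution on $(0,1]\times\{-1,1\}$, define

$$p_\theta(t,y)=1+y\sum_\nu\sum_{w\in\mathcal W_\nu}\epsilon_\nu\,\chi\big(|\theta-\theta_w|^2/\eta_\nu^2\big)\,w_{\lceil\nu t\rceil}.$$

The terms have disjoint supports in $\theta$. The derivatives of order at most $k$ of the $\nu$th block are $O(1/\log\nu)$. So the series converges in $C^k$, uniformly in $(t,y)$. Since $p_\theta\ge1/2$, A.2 holds with a constant $M$. At any $\theta$ at most one term has a nonzero derivative, and that derivative has rank one.

The densities $p_{\theta_w}$, $w\in\mathcal W_\nu$, have Kullback–Leibler divergence at most $\epsilon_\nu^2$ from the uniform density. Their mutual Hellinger distances are at least $\epsilon_\nu/2$. Take the smallest $\nu$ with $n\epsilon_\nu^2\le\nu/32$, so that $\nu=O(n^{1/(2k\beta+1)})$. By Fano's inequality, the minimax risk is at least

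$$\epsilon_\nu^2/32\ge c\,n^{-2k\beta/(2k\beta+1)}/\log^2n.$$

Since $2k\beta<s$, the claim follows. □

## 4. Applications

We now prove Theorem 1.1, by checking the hypotheses of Theorem 3.3 with $k=\infty$.

### 4.1. Assumptions A.1 and A.2

Take $\mathbb B=C([0,1]^d)$. Since $m>d/2$, $\Theta$ embeds in a Hölder space. The Gaussian series therefore has a continuous version by Kolmogorov's criterion, and it converges uniformly by the Itô–Nisio theorem. This gives A.1.

For A.2 it suffices to find $\rho\in(0,1]$ such that $\psi_z(x)$ is holomorphic in $z$, with $|\psi_z(x)|\le M(x)$ for some $M\in L_2(\mu)$, on the set of continuous complex functions

$$\Omega=\{z:\ \|\operatorname{Re}z\|_\infty<B+2,\ \|\operatorname{Im}z\|_\infty<\rho\}.$$

Indeed, for real $\theta$ with $\|\theta\|_\infty\le B+1$, Cauchy's estimate on a polydisc gives

$$|D^j\psi_\theta v_1\cdots v_j|\le M(j/\rho)^j\prod_i\|v_i\|_\infty .$$

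Since $j^j\le e^jj!$, this is (2.2) with $|\cdot|=(e/\rho)\|\cdot\|_\infty$. With this norm, $N\subset\{\|\theta\|_\infty\le B+1\}$.

In Example 1, choose $\rho$ so small that the expressions in (1.3) are holomorphic and uniformly bounded on $\Omega$, with imaginary parts in $[-1,1]$. Let $\mu$ be the law of $X$ at $\theta=0$. Then $p_z(x)$ is the conditional expectation at $\theta=0$, given $X=x$, of the exponential of (1.3). It is holomorphic and bounded, and its real part is positive. So its principal square root is holomorphic and bounded, whatever the Markov kernel.

In Example 2, take $\rho=1$. Then $\operatorname{Re}e^z\ge e^{-B-2}\cos1$ on $\Omega$. By the Lax–Milgram theorem, $z\mapsto y_z\in H_0^1(\mathcal O)$ is bounded and holomorphic. Hence

$$\psi_z(\ell,y)=(2\pi)^{-1/4}\exp\{-(y-\ell(y_z))^2/4\}$$

is holomorphic, with the square integrable envelope $C\exp\{-(|y|-C)_+^2/4\}$.

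The first two assertions of Theorem 1.1 now follow from Theorem 3.3.

### 4.2. Spectral analysis

It remains to bound the eigenvalues in Example 2. The derivative $w=Dy_\theta v$ solves

$$-\operatorname{div}(e^\theta\nabla w)=\operatorname{div}(ve^\theta\nabla y_\theta).$$

Thus $\|w\|_{H_0^1}\le C\|v\|_{L_2(\omega_\theta)}$, where the measure $d\omega_\theta=|\nabla y_\theta|^2dt$ on $\mathcal O$ has mass bounded uniformly over $\|\theta\|_\infty\le B+1$.

The unit ball of $W_2^m$ has $\epsilon$-entropy $O(\epsilon^{-d/m})$ in the supremum norm [Birman and Solomjak (1967)]. The same bound therefore holds in $L_2(\omega_\theta)$, uniformly in $\theta$. Let $\sigma_\nu$ be the $\nu$th singular value of the map from $W_2^m$ to $L_2(\omega_\theta)$. By volume, at least $2^\nu$ balls of radius $\sigma_\nu/2$ are needed to cover the image of the unit ball. Hence $\sigma_\nu\le C\nu^{-m/d}$, and the singular values of $Dy_\theta$ obey a bound of the same order.

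Finally, $U(\theta)=Dy_\theta^*\,E(\ell\otimes\ell)\,Dy_\theta$. The product inequality for singular values gives $u_{2\nu-1}(\theta)\le C\nu^{-2m/d-s}$. This completes the proof of Theorem 1.1. □

The measures $\omega_\theta$ were never compared with one another. Only their total masses entered, because Theorem 3.3 asks nothing of the eigenvectors.

### 4.3. Further remarks

The usual spline penalty $J_0$ is a squared seminorm. In the examples we may take $J=J_0+\frac12\int\theta^2$, and then $0\le J-J_0\le B^2/2$ on $K$. A minimizer based on $J_0$ thus minimizes (1.1) to within $O(\lambda)$, and Theorem 3.2(i) holds for it with an additional $O(\lambda)$.

Suppose the norm $\|\cdot\|_0$ of Cox and O'Sullivan satisfies the stability estimate $\|\theta-\theta_0\|_0\le Ch(p_\theta,p_{\theta_0})$ on $K$. Theorem 3.3(i) controls both this norm and $J(\hat\theta)$. Interpolation then gives

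$$E\|\hat\theta-\theta_0\|_b^2=O\big(n^{-r(1-b)/(r+1)}\big),\qquad0\le b\le1,$$

in their family of spectral norms.

The upper eigenvalue bound in Theorem 3.3 cannot be imposed at one parameter only. Consider Gaussian regression with uniform design and regression function $\theta^2$. Here $U(0)=0$, while $u_\nu$ has exact order $\nu^{-2m/d}$ at every nonzero constant function. By Theorem 3.3, the minimax risk on every ball about 0 has order $n^{-2m/(2m+d)}$.
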